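# Convergence of Laplacian Eigenmaps for Rough Densities: the Threshold Is Carleman's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spectral methods of data analysis rely on the eigenvectors of a graph built on a random sample being close to the eigenfunctions of a differential operator. Belkin and Niyogi proved this for uniform samples from a smooth closed manifold, and later work allows continuous positive densities. We determine exactly how irregular the density may be, as measured by its moments. Let $\rho$ be a measurable density on a compact Lipschitz submanifold of $\mathbb R^N$. If $\sum_j(\|\rho\|_j\|1/\rho\|_j)^{-1}=\infty$, the eigenvalues and eigenfunctions of the Gaussian point cloud Laplacian converge almost surely, for an explicit range of bandwidths. In dimension at least two the condition cannot be weakened. Every growth rate of the moments that makes the series converge admits a density for which the first nonzero eigenvalue has no limit.

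## 1 Introduction

Many algorithms for high-dimensional data join nearby sample points by weighted edges and use the first eigenvectors of the graph Laplacian as coordinates. These coordinates describe the distribution of the data only if they settle down as the sample grows and the bandwidth shrinks.

Belkin and Niyogi [5] proved the basic theorem of this kind. For uniform samples from a smooth closed manifold, they found a sequence of bandwidths along which the eigenvalues and eigenfunctions converge in probability to those of the Laplace–Beltrami operator. They expected the theorem to extend to a larger class of distributions.

This paper asks how large that class is. We assume no continuity of the density $\rho$, and we allow $\rho$ and $1/\rho$ to be unbounded on every open set. In terms of moments the answer is exact: convergence is guaranteed when the ratio $\rho(x)/\rho(y)$ satisfies Carleman's condition from the moment problem, and by no weaker bound on the moments of that ratio.

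The threshold arises because the limiting energy has two natural domains: all functions of finite energy, and the closure of the Lipschitz functions. The graph eigenvalues are asymptotically trapped between the two corresponding spectra. Carleman's condition makes the domains equal. Without it they can differ, and the graph eigenvalues can then oscillate forever.

### 1.1 Prior and Related Work

The pointwise limit of the graph Laplacian for smooth nonuniform densities was identified in [11, 18], and spectral convergence at a fixed bandwidth was proved in [21]. Variational proofs with a shrinking bandwidth are due to Burago, Ivanov and Kurylev [8] and to García Trillos and Slepčev [16], who treat continuous densities on Lipschitz domains.

Much later work concerns rates. See [14, 9], and [10, 22] for the Gaussian kernel. García Trillos, Li and Venkatraman [15] obtain the rate $n^{-2/(k+4)}$, up to logarithms, for $C^{2+\epsilon}$ densities in dimension $k$. Armstrong and Venkatraman [4] treat uniform Euclidean point clouds down to the percolation scale. Singular spaces are studied in [1, 19, 7]. As far as we know, all these identifications of a limiting spectrum as the bandwidth shrinks assume a density that is continuous, on each piece of the space, and bounded away from zero and infinity.

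Closest in generality is Divol [12], who bounds the sampling error for doubling measures with a Poincaré inequality. This includes measurable densities with two-sided bounds. His comparison is with the nonlocal operator at the same bandwidth. On such spaces, subsequential limits of nonlocal energies are constructed in [2]. Our measures need not be doubling, and our question is whether the limit depends on the subsequence.

We borrow two ideas from Zhikov. He showed that the two domains can differ, using a weight that is large and small in alternate sectors around a point [23]. Our counterexample modifies this weight. He also proved equality of the domains by Lipschitz truncation, under a condition which in the notation below reads $\liminf K_j/j<\infty$ [24]; see also [3]. Theorem 3.2 uses his method, with a different summation over truncation levels that reaches Carleman's condition.

The passage from nonlocal to local energies by smoothing goes back to [6]. The smoothing we use is conditional expectation under Gaussian noise, as in [20], and its gradient is bounded by the usual covariance inequality. Section 5 adapts the discretization arguments of [8, 14, 9].

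## 2 Main Result

Throughout, $\mathcal M\subset\mathbb R^N$ is a *Lipschitz manifold* of dimension $k\ge1$. This means a compact connected set in which every point has a neighborhood that is bi-Lipschitz equivalent, for the Euclidean distance, to a ball or half-ball of $\mathbb R^k$. Boundaries and corners are allowed. Let $\sigma$ be the $k$-dimensional Hausdorff measure on $\mathcal M$, and $\|\cdot\|_p$ the norm of $L^p(\sigma)$. We take $\sigma(\mathcal M)=1$. This loses nothing, since a dilation rescales the bandwidth and multiplies both operators below by the same constant.

Let $x_1,x_2,\dots$ be independent samples from a probability measure $\mu=\rho\,\sigma$. The norm and inner product of $L^2(\mu)$ are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The point cloud Laplacian of [5] is

$$\hat{\mathbf L}_{t,n}f(x)=\frac1{nt}\sum_{l=1}^nG_t(x,x_l)\,(f(x)-f(x_l)),\qquad G_t(x,z)=(4\pi t)^{-k/2}e^{-|x-z|^2/4t}.$$

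On the sample it acts as a symmetric matrix. Given bandwidths $t=t_n$, let $0=\lambda_{n,1}\le\lambda_{n,2}\le\cdots$ be the eigenvalues of this matrix. Choose eigenvectors $u_{n,i}$ that are orthonormal for $|u|_n^2=\frac1n\sum_lu(x_l)^2$. Put $\hat d(x)=\frac1n\sum_lG_t(x,x_l)$. When $t\lambda_{n,i}<\min_{\mathcal M}\hat d$, the vector $u_{n,i}$ extends uniquely to an eigenfunction of $\hat{\mathbf L}_{t,n}$ on $\mathcal M$:

$$e_{n,i}(x)=\frac{\frac1n\sum_lG_t(x,x_l)\,u_{n,i}(x_l)}{\hat d(x)-t\lambda_{n,i}}.\tag{1}$$

The limit operator is $\Delta_\rho f=-\rho^{-1}\operatorname{div}(\rho^2\nabla f)$. Precisely, it is the self-adjoint operator on $L^2(\mu)$ associated with the form

$$\mathcal E(f)=\int|\nabla f|^2\rho^2\,d\sigma\quad\text{on}\quad W=\{f\in W^{1,1}(\mathcal M)\cap L^2(\mu):\mathcal E(f)<\infty\}.$$

Under our hypotheses it has discrete spectrum $0=\lambda_1<\lambda_2\le\cdots$ (Section 4.1). For $\rho=1$ on a smooth closed manifold it is the Laplace–Beltrami operator.

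Define

$$K_j=K_j(\rho)=\|\rho\|_j\,\|1/\rho\|_j=\left(\iint\Big(\frac{\rho(x)}{\rho(y)}\Big)^jd\sigma(x)\,d\sigma(y)\right)^{1/j}.$$

This sequence is nondecreasing. *Carleman's condition* is

$$\sum_{j=1}^\infty\frac1{K_j}=\infty.\tag{C}$$

**Theorem 2.1** *Suppose that $\rho$ satisfies (C). Let $t_n\to0$, with $t_n\ge n^{-\alpha}$ for some $\alpha<2/k$ and all large $n$. If $1/\rho$ is bounded, this lower bound may be replaced by $nt_n^{k/2}/\log n\to\infty$. Then almost surely, for all $i$ and $j$, the function $e_{n,i}$ is defined for large $n$, and*

$$\lambda_{n,i}\to\lambda_i,\qquad \operatorname{dist}_{L^2(\mu)}\big(e_{n,i},\ker(\Delta_\rho-\lambda_i)\big)\to0,\qquad\langle e_{n,i},e_{n,j}\rangle\to\delta_{ij}.\tag{2}$$

*In particular, if $\lambda_i$ is simple with unit eigenfunction $e_i$, then $\|e_{n,i}-e_i\|\to0$ for a suitable choice of signs.*

No weaker bound on the moments suffices, on any manifold of dimension at least two.

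**Theorem 2.2** *Let $k\ge2$ and $R>1$. Let $\kappa_j>0$ be nondecreasing, with $\sum_j1/\kappa_j<\infty$. There is a density $\rho$ on $\mathcal M$ with $K_j(\rho)=O(\kappa_j)$ and the following property. Whenever $t_n\to0$, $t_{n+1}/t_n\to1$ and $t_n\ge n^{-\alpha}$ for some $\alpha<2/k$, almost surely*

$$\limsup_{n\to\infty}\lambda_{n,2}\ \ge\ R\,\liminf_{n\to\infty}\lambda_{n,2}\ >\ 0.$$

Both theorems use a statement that needs only two finite moments:

$$\rho\in L^p(\sigma),\quad1/\rho\in L^q(\sigma),\qquad2\le p\le\infty,\quad2<q\le\infty,\quad\frac1p+\frac2q<\frac2k.\tag{M}$$

The matching condition on the bandwidth is

$$t_n\to0,\qquad n\,t_n^{\frac k2(1+\frac1q)}/\log n\to\infty.\tag{B}$$

Let $H$ be the closure of the Lipschitz functions in $W$, for the norm $(\mathcal E(f)+\|f\|^2)^{1/2}$. Let $\lambda_i^H\ge\lambda_i$ be the eigenvalues of $\mathcal E$ restricted to $H$.

**Theorem 2.3** *Under (M) and (B), almost surely, for every $i$,*

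$$\lambda_i\le\liminf_{n\to\infty}\lambda_{n,i}\le\limsup_{n\to\infty}\lambda_{n,i}\le\lambda_i^H.$$

*If $H=W$, then (2) holds almost surely.*

**Note 1:** The main theorem of [5] follows from the case $\rho=1$ of Theorem 2.1. Condition (C) holds for every measurable density bounded away from zero and infinity. It also holds, with $K_j=O(j)$, if for some $c>0$ one of the following is true:

- $1/\rho$ is bounded and $e^{c\rho}$ is integrable;
- $\rho$ is bounded and $e^{c/\rho}$ is integrable;
- $e^{c\rho^2}$ and $e^{c/\rho^2}$ are integrable.

The bound $K_j=O(j\log j)$ still guarantees convergence, while $K_j=O(j\log^{1+\epsilon}j)$ does not when $k\ge2$.

**Note 2:** Theorem 2.2 applies to every power law $t_n=n^{-\alpha}$ with $0<\alpha<2/k$. It does not exclude convergence for bandwidths chosen to skip long ranges of scales. The limit then depends on the choice.

## 3 Structure of the proof

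We work with quadratic forms. The form of the graph Laplacian and its functional approximation are

$$E_n(u)=\frac1{2t_nn^2}\sum_{j,l}G_{t_n}(x_j,x_l)(u(x_j)-u(x_l))^2,\qquad\mathcal E_t(u)=\frac1{2t}\iint G_t(x,z)(u(x)-u(z))^2\,d\mu\,d\mu.$$

We write $\operatorname{Var}(u)=\min_{a\in\mathbb R}\|u-a\|^2$.

**Part 1.** The main work is deterministic and concerns $\mathcal E_t$ as $t\to0$. There is an upper bound on Lipschitz functions and a lower bound on all of $W$.

**Theorem 3.1** *Assume (M).*

*(a) If $f$ is Lipschitz, then $\limsup_{t\to0}\mathcal E_t(f)\le\mathcal E(f)$.*

*(b) If $t_m\to0$ and $\|u_m\|+\mathcal E_{t_m}(u_m)$ is bounded, then $(u_m)$ is precompact in $L^2(\mu)$. If moreover $u_m\to u$, then $u\in W$ and $\mathcal E(u)\le\liminf\mathcal E_{t_m}(u_m)$.*

Carleman's condition closes the gap between these bounds.

**Theorem 3.2** *If (C) holds, then $H=W$.*

Beyond that condition, the spectral gap of $\mathcal E_t$ can oscillate.

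**Theorem 3.3** *Let $k$, $R$ and $\kappa_j$ be as in Theorem 2.2. There are a density with $K_j(\rho)=O(\kappa_j)$, a nonconstant $U\in L^2(\mu)$, a number $\Lambda>0$ and positive sequences $r_m,s_m\to0$ such that:*

*(a) if $t_m/r_m^2\to1$, then $\limsup\mathcal E_{t_m}(U)\le\Lambda\operatorname{Var}(U)$;*

*(b) if $t_m/s_m^2\to1$, then for large $m$ we have $\mathcal E_{t_m}(u)\ge R\Lambda\operatorname{Var}(u)$ for all $u\in L^2(\mu)$.*

**Part 2.** The graph is compared with the functional approximation at two nearby bandwidths.

**Theorem 3.4** *Assume (M) and (B). There are $t_n^\pm$ with $t_n^\pm/t_n\to1$ such that almost surely, for large $n$, there are linear maps $\mathbf I_n:\mathbb R^n\to L^2(\mu)$ and $\mathbf P_n:L^2(\mu)\to\mathbb R^n$ with the following properties. The terms $o(1)$ are uniform in $u$ and $f$.*

*(a) $\mathbf I_n1=1$, $\ \|\mathbf I_nu\|=(1+o(1))|u|_n$, and $\mathcal E_{t_n^-}(\mathbf I_nu)\le(1+o(1))E_n(u)$.*

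*(b) $E_n(\mathbf P_nf)\le(1+o(1))\mathcal E_{t_n^+}(f)$. For each fixed $f$, $\ \mathbf I_n\mathbf P_nf\to f$ in $L^2(\mu)$.*

*(c) If $\lambda_{n,i}$ is bounded in $n$, then $e_{n,i}$ is defined for large $n$ and $\|e_{n,i}-\mathbf I_nu_{n,i}\|\to0$.*

The parts fit together as follows:

$$\lambda_i\ \overset{3.1(b),\ 3.4(a)}{\le}\ \liminf\lambda_{n,i}\ \le\ \limsup\lambda_{n,i}\ \overset{3.1(a),\ 3.4(b)}{\le}\ \lambda_i^H\ \overset{3.2}{=}\ \lambda_i.$$

**Notation:** Always $h=\sqrt t$ and $t\le1$. Bold letters denote operators, and $\mathbf G_tf(x)=\int G_t(x,z)f(z)\,d\sigma(z)$. The maximal function $f^*(x)$ is the supremum of the $\sigma$-averages of $|f|$ over balls centered at $x$. Positive constants $c,C$ may change from line to line and never depend on $t$ or $n$.

## 4 Spectral Convergence of Functional Approximations

### 4.1 Main Objects and Outline of the Proof

Sobolev spaces on $\mathcal M$ are defined through charts. We use five standard facts, which carry over from $\mathbb R^k$ by a finite bi-Lipschitz atlas. See [13, Sections 3.1–3.2] for (F2) and (F3), and [17] for maximal functions and Sobolev inequalities.

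**(F1)** We have $cr^k\le\sigma(B(x,r))\le Cr^k$ for $x\in\mathcal M$ and $r\le1$. Hence $\mathbf G_t1\le C$ on $\mathbb R^N$, $\mathbf G_t1\ge c$ on $\mathcal M$, and $\mathbf G_t$ is bounded on every $L^s(\sigma)$ uniformly in $t$. Also $\sigma\{f^*>1\}\le C\|f\|_1$ and $\|f^*\|_2\le C\|f\|_2$.

**(F2)** At almost every $x$ there is a tangent $k$-plane $T_x$, and

$$h^{-k}\int\phi\Big(\frac{z-x}h\Big)d\sigma(z)\to\int_{T_x}\phi\qquad(h\to0)$$

for all continuous $\phi$ with Gaussian decay. A Lipschitz function satisfies $f(z)=f(x)+\nabla f(x)\cdot(z-x)+o(|z-x|)$ at almost every $x$, with $\nabla f(x)\in T_x$.

**(F3)** Up to a null set, $\mathcal M$ is covered by countably many $C^1$ submanifolds of dimension $k$.

**(F4)** $W^{1,r}(\mathcal M)$ embeds compactly in $L^s(\sigma)$ if $1\le s<\infty$ and $1/s>1/r-1/k$.

**(F5)** If $f\in W^{1,1}(\mathcal M)$, then for $x,z$ outside a null set

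$$|f(x)-f(z)|\le C|x-z|\,\big(|\nabla f|^*(x)+|\nabla f|^*(z)\big),\qquad\Big|f(x)-\int f\,d\sigma\Big|\le C|\nabla f|^*(x).$$

Assume (M). Since its last inequality is strict, we may take $p$ and $q$ finite in this section. Fix $q_1\in(2,q)$ with $1/p+2/q_1<2/k$, and define $r\in(1,2)$ by $1/r=1/2+1/q_1$. Hölder's inequality and (F4) give continuous embeddings

$$L^2(\mu)\subset L^r(\sigma),\qquad W\subset W^{1,r}(\mathcal M)\subset L^{2p/(p-1)}(\sigma)\subset L^2(\mu),\tag{3}$$

of which the one out of $W^{1,r}$ is compact. Since $\rho\in L^2(\sigma)$, Lipschitz functions belong to $W$. Thus $\mathcal E$ is closed and densely defined on both $W$ and $H$, and both spectra are discrete. Connectedness gives $\lambda_2>0$.

Let $d_t=\mathbf G_t\rho$. By Cauchy–Schwarz, $c\le(\mathbf G_t1)^2\le d_t\,\mathbf G_t(1/\rho)$ on $\mathcal M$. Condition (M) implies $q>k$. So (F1) and Hölder's inequality give

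$$\|d_t\|_p\le C,\qquad\|1/d_t\|_q\le C,\qquad\sup_{\mathcal M}1/d_t\le Ch^{-k/q}\le C/h.\tag{4}$$

We smooth a function $u\in L^2(\mu)$ at half the bandwidth:

$$\mathbf S_tu(x)=\int u\,d\pi_x,\qquad d\pi_x(z)=\frac{G_{t/2}(x,z)\,d\mu(z)}{d_{t/2}(x)}.$$

The function $\mathbf S_tu$ is smooth on $\mathbb R^N$. For a Borel set $Z\subset\mathcal M$ put

$$\Gamma_t(Z)=\sup_{y\in\mathbb R^N}\int_ZG_{t/4}(x,y)\,d\sigma(x)\le C.$$

Theorem 3.1 rests on two estimates. Neither uses any continuity of $\rho$.

**Proposition 4.1** *There are positive functions $a_t$ on $\mathcal M$, with $1/a_t\to1/\rho$ in $L^{q_1}(\sigma)$ as $t\to0$, such that for all $u$ and $Z$*

$$\|u-\mathbf S_tu\|^2\le Ch\,\mathcal E_t(u),\qquad\int_Za_t^2\,|\nabla\mathbf S_tu|^2\,d\sigma\le\Gamma_t(Z)\,\mathcal E_t(u).$$

**Proposition 4.2** *For every $\epsilon>0$ there is a compact $Z\subset\mathcal M$ with $\sigma(\mathcal M\setminus Z)<\epsilon$ and $\limsup_{t\to0}\Gamma_t(Z)\le1+\epsilon$.*

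### 4.2 Proof of Theorem 3.1

(a) By symmetry and the inequality $2\rho(x)\rho(z)\le\rho(x)^2+\rho(z)^2$,

$$\mathcal E_t(f)\le\int\rho(x)^2\left[\frac1{2t}\int G_t(x,z)(f(z)-f(x))^2\,d\sigma(z)\right]d\sigma(x).\tag{5}$$

For Lipschitz $f$ the bracket is uniformly bounded, by (F1). By (F2) it tends almost everywhere to

$$(4\pi)^{-k/2}\int_{T_x}\tfrac12(\nabla f(x)\cdot v)^2e^{-|v|^2/4}\,dv=|\nabla f(x)|^2.$$

Dominated convergence gives (a).

(b) Take any subsequence along which $\mathcal E_{t_m}(u_m)$ has a limit $E$. Put $w_m=\mathbf S_{t_m}u_m$ and $\xi_m=a_{t_m}\nabla w_m$. By Proposition 4.1, $\|u_m-w_m\|\to0$ and $\xi_m$ is bounded in $L^2(\sigma)$. Pass to a further subsequence with $\xi_m\rightharpoonup\xi$.

Since $1/a_{t_m}\to1/\rho$ strongly in $L^{q_1}$, we have $\nabla w_m\rightharpoonup\xi/\rho$ in $L^r$. By (3), $w_m$ is bounded in $W^{1,r}$. A subsequence therefore converges to some $u$, weakly in $W^{1,r}$ and strongly in $L^2(\mu)$. Along it $u_m\to u$. Moreover $\rho\nabla u=\xi$, so $u\in W$.

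For the set $Z$ of Proposition 4.2, weak lower semicontinuity gives $\int_Z|\xi|^2d\sigma\le(1+\epsilon)E$. Letting $\epsilon\to0$ yields $\mathcal E(u)\le E$. Both assertions of (b) follow. □

**Corollary 4.3** *Under (M), $\operatorname{Var}(u)\le C\mathcal E_t(u)$ for all $u\in L^2(\mu)$ and all sufficiently small $t$.*

*Proof.* Otherwise there are $t_m\to0$ and $u_m$ of mean zero and norm one with $\mathcal E_{t_m}(u_m)\to0$. By (b), a subsequence converges to a function of mean zero, norm one and zero gradient. This is impossible on a connected manifold. □

### 4.3 Proof of the Smoothing Estimates (Propositions 4.1 and 4.2)

*Proof of Proposition 4.1.* Write $w=\mathbf S_tu$. Jensen's inequality gives $(u(x)-w(x))^2\le\int(u(x)-u(z))^2d\pi_x(z)$. Integrate against $\mu$, using (4) and $G_{t/2}\le2^{k/2}G_t$. This proves the first estimate.

For the second, differentiate in $\mathbb R^N$:

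$$\nabla_{\mathbb R^N}w(x)=\frac1t\int(u(z)-w(x))(z-x)\,d\pi_x(z).$$

The gradient on $\mathcal M$ is the projection of this vector onto $T_x$. Define

$$\Sigma_t(x)=\frac1t\int(z-x)(z-x)^T\,d\pi_x(z),\qquad b_t=\max(1,\|\Sigma_t\|_{\rm op}),\qquad a_t=\frac{d_{t/2}}{\sqrt{b_t}}.$$

Cauchy–Schwarz, applied in each direction, gives

$$|\nabla w(x)|^2\le\frac{b_t(x)}t\int(u-w(x))^2d\pi_x=\frac{b_t(x)}{2t}\iint(u(z)-u(z'))^2\,d\pi_x(z)\,d\pi_x(z').$$

By the parallelogram law,

$$G_{t/2}(x,z)\,G_{t/2}(x,z')=G_t(z,z')\,G_{t/4}\big(x,\tfrac{z+z'}2\big).$$

Therefore

$$a_t(x)^2|\nabla w(x)|^2\le\frac1{2t}\iint G_t(z,z')(u(z)-u(z'))^2\,G_{t/4}\big(x,\tfrac{z+z'}2\big)\,d\mu(z)\,d\mu(z').$$

Integration over $x\in Z$ proves the second estimate.

It remains to find the limit of $1/a_t$. For $\phi$ as in (F2) and $f\in L^1(\sigma)$,

$$h^{-k}\int\phi\Big(\frac{z-x}h\Big)f(z)\,d\sigma(z)\to f(x)\int_{T_x}\phi\quad\text{in }L^1(\sigma).$$

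Indeed, this holds for continuous $f$ by bounded convergence, and the operators are uniformly bounded on $L^1$. Take $f=\rho$, which is positive almost everywhere. We find that, in measure, $d_{t/2}$ tends to $\rho$ and $\Sigma_t(x)$ tends to the orthogonal projection onto $T_x$. Hence $b_t\to1$ and $1/a_t\to1/\rho$ in measure.

By Jensen's inequality,

$$\exp\big(\tfrac14\operatorname{tr}\Sigma_t(x)\big)\le\int e^{|z-x|^2/4t}\,d\pi_x(z)=2^{k/2}\frac{d_t(x)}{d_{t/2}(x)}.$$

The right side is bounded in $L^1(\sigma)$ by (4), as $p,q\ge2$. So $b_t$ is bounded in $L^s$ for every finite $s$, and $1/a_t$ is bounded in $L^s$ for every $s<q$. Vitali's theorem now gives convergence in $L^{q_1}$. □

*Proof of Proposition 4.2.* Choose $\eta>0$ with $(1+\eta^2)^{k/2}\le1+\epsilon$. By (F3) and inner regularity, there are finitely many disjoint compact sets $Z_l\subset\mathcal M$, each contained in the graph of an $\eta$-Lipschitz map over a $k$-plane, whose union $Z$ has measure greater than $1-\epsilon$.

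Orthogonal projection onto the plane does not increase distances, and the graph has Jacobian at most $1+\epsilon$. Hence $\int_{Z_l}G_{t/4}(x,y)\,d\sigma(x)\le1+\epsilon$ for every $y\in\mathbb R^N$. There is $\delta>0$ such that each $y$ lies within distance $\delta$ of at most one $Z_l$. The other pieces contribute at most $Ct^{-k/2}e^{-\delta^2/t}$, which tends to zero. □

### 4.4 Proof of the Density of Lipschitz Functions (Theorem 3.2)

Under (C) every $K_j$ is finite, so (M) holds for all large finite $p,q$. The full strength of (C) enters only through the following lemma.

**Lemma 4.4** *Assume (C). Let $0\le F\in L^2(\sigma)$ and $g=(F/\rho)^*$. Then*

$$\liminf_{\tau\to\infty}\ \tau\int_{\{g>\tau\}}\rho F\,d\sigma=0.$$

*Proof of Theorem 3.2.* Let $u\in W$ be orthogonal to $H$, so that

$$\int(\rho^2\,\nabla u\cdot\nabla f+\rho\,uf)\,d\sigma=0\quad\text{for all Lipschitz }f.$$

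Put $F=\rho|\nabla u|+\rho|u|+|u|$. By (3), $u\in L^s(\sigma)$ for some $s>2$. Since $\rho$ has all moments, $F\in L^2(\sigma)$. Let $g=(F/\rho)^*$. Almost everywhere, $g$ is finite and dominates both $|u|$ and $|\nabla u|^*$.

By (F5), after removal of a null set, $u$ is $C\tau$-Lipschitz and bounded by $\tau$ on $\{g\le\tau\}$. Extend it from that set to a Lipschitz function $f$ with $|f|+|\nabla f|\le C\tau$. Sobolev functions that agree on a set have equal gradients almost everywhere on it. Testing with $f$ therefore gives

$$\int_{\{g\le\tau\}}(\rho^2|\nabla u|^2+\rho u^2)\,d\sigma\le C\tau\int_{\{g>\tau\}}\rho F\,d\sigma.\tag{6}$$

As $\tau\to\infty$, the left side increases to $\mathcal E(u)+\|u\|^2$. Lemma 4.4 shows that $u=0$. □

*Proof of Lemma 4.4.* Let $J=\{j:K_j\le j^2\}$. The indices outside $J$ contribute a finite amount to (C), so $\sum_{j\in J}1/K_j=\infty$. For $j\in J$ put

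$$\alpha_j=e^{32}\|\rho\|_j,\qquad\beta_j=e^{32}\|1/\rho\|_j,\qquad\tau_j=2\beta_je^j.$$

Both norms are at least one. Hence $e^j\le\tau_j\le Cj^2e^j$. Define

$$X_j=\{\rho>\alpha_j\}\cup\{1/\rho>\beta_j\},\qquad Y_j=\{(1_{X_j}F/\rho)^*>1\}.$$

Markov's inequality gives $\sigma(X_j)\le2e^{-32j}$. By (F1) and Hölder's inequality,

$$\sigma(Y_j)\le C\|F\|_2\,\|1/\rho\|_4\,\sigma(X_j)^{1/4}\le Ce^{-8j},$$

$$\int_{X_j\cup Y_j}\rho F\,d\sigma\le\|F\|_2\,\|\rho\|_4\,\sigma(X_j\cup Y_j)^{1/4}\le Ce^{-2j}.$$

Outside $X_j\cup Y_j$ we have $\rho\le\alpha_j$ and $g\le\beta_jF^*+1$. There, $g>\tau_j$ implies $F^*>e^j$. Consequently

$$\tau_j\int_{\{g>\tau_j\}}\rho F\,d\sigma\le CK_j\,c_j+Cj^2e^{-j},\qquad\text{where }c_j=e^j\int_{\{F^*>e^j\}}F\,d\sigma.$$

Summing a geometric series under the integral gives $\sum_jc_j\le2\int FF^*d\sigma<\infty$. Since $\sum_{j\in J}1/K_j=\infty$, it follows that $\liminf_{j\in J}K_jc_j=0$. □

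**Remark:** Inequality (6) also recovers, under (M), the classical fact that $H=W$ when $\rho^2$ is a Muckenhoupt $A_2$ weight, that is, when the maximal operator is bounded on $L^2(\rho^2\sigma)$. In that case (F5) gives $\rho u\in L^2$, so $F$ and $\rho g$ lie in $L^2$. The right side of (6) is at most $C\int_{\{g>\tau\}}\rho gF\,d\sigma$, which tends to zero. Thus Theorem 2.3 also gives convergence for measurable densities comparable to $|x-x_0|^a$, where $-\min(2,k/2)<a<\min(1,k/2)$.

### 4.5 Proof of the Oscillation of the Spectral Gap (Theorem 3.3)

We join two heavy regions by a dense bow-tie, pinched at its center and surrounded by low density. The bow-tie has finite resistance. On sparse ranges of scales it is so narrow that a Gaussian of that scale sees almost no mass near the pinch.

**Step 1: regularizing the sequence.** Put $\kappa_j'=\min_{i\le j}\kappa_i(j/i)^{3/2}$. Then $\kappa'_j\le\kappa_j$, the sequence $\kappa_j'$ is nondecreasing, and $\kappa_j'/j^{3/2}$ is nonincreasing. Monotonicity of $\kappa$ gives $i^{3/2}/\kappa_i\le C\sum_{l\le i}l^{1/2}/\kappa_l$. Hence

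$$\sum_j\frac1{\kappa_j'}\le C\sum_jj^{-3/2}\sum_{l\le j}\frac{l^{1/2}}{\kappa_l}\le C\sum_l\frac1{\kappa_l}<\infty.$$

Replace $\kappa_j$ by $\kappa_j'/\kappa_1$. Now $\kappa_1=1$ and $cj\le\kappa_j\le j^{3/2}$, where the lower bound comes from $j/\kappa_j\le\sum_i1/\kappa_i$.

Define $A(r)=\sqrt{\kappa_j}$ for $e^{-j}<r\le e^{1-j}$, and $A(r)=1$ for $r>1$. This function is nonincreasing and satisfies $A(r)\le CA(6r)$. Moreover,

$$\int_0^1\frac{dr}{rA(r)^2}<\infty,\qquad c\log\frac er\le A(r)^2\le\Big(\log\frac er\Big)^{3/2}\quad(r\le1).\tag{7}$$

**Step 2: the density.** For $m\ge3$ put

$$\ell_m=2^m,\qquad r_m=e^{-\ell_m},\qquad s_m=r_m^{3/2},\qquad\theta_m=\ell_m^{-7/8},$$

$$J_m=[r_m/\ell_m,\ r_m\ell_m],\qquad J_m'=[r_m/(2\ell_m),\ 2r_m\ell_m].$$

The intervals $J_m'$ are disjoint and lie in $(0,1)$. The profile of the bow-tie is

$$\psi(r)=\min\Big\{r,\ \inf_m\big(\theta_mr+2\operatorname{dist}(r,J_m)\big)\Big\}.$$

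It is $3$-Lipschitz. It equals $r$ outside $\bigcup J_m'$, is at least $\theta_mr$ on $J_m'$, and equals $\theta_mr$ on $J_m$.

Identify an open subset of $\mathcal M$ with $\Omega=(-4,4)^k$ by a bi-Lipschitz chart. This changes distances and volumes only by bounded factors. Write $x=(y,z)$, with $y=(y_1,y_2)\in\mathbb R^2$ and $z\in\mathbb R^{k-2}$. Let

$$S=\{|y_1|\le2,\ |y_2|\le\psi(|y_1|),\ z\in[-1,1]^{k-2}\},\qquad S^\pm=S\cap\{\pm y_1\ge1\}.$$

In the chart, $S^\pm$ are convex polytopes. Set $\rho_+=A(|y_1|)1_S$. Set $\rho_-=1/A(|y|)$ on $\Omega$ and $\rho_-=1$ elsewhere. For parameters $0<\epsilon\le1\le L$, define

$$\rho_\epsilon=\epsilon\rho_-+\rho_+,\qquad\bar\rho=\rho_\epsilon+L\,1_{S^+\cup S^-},\qquad\rho=\bar\rho/\|\bar\rho\|_1.$$

On $S$ we have $|y_1|\ge|y|/\sqrt2$. So both $\rho$ and $1/\rho$ are bounded by multiples of $1/\rho_-$. Step 1 gives $\kappa_i\le\kappa_j(1+i/j)^{3/2}$ for all $i,j$, and therefore

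$$\|1/\rho_-\|_j^j\le1+C\sum_i\kappa_i^{j/2}e^{-2i}\le1+C\kappa_j^{j/2}\sum_ie^{3i/4-2i}\le C\kappa_j^{j/2}.$$

Thus $K_j(\rho)=O(\kappa_j)$.

For a weight $f\ge0$, let $\mathcal E_t^f$ and $\operatorname{Var}^f$ be defined with $f\sigma$ in place of $\mu$. Both increase with $f$, and their ratio is homogeneous of degree one in $f$. For the rest of this proof, constants do not depend on $\epsilon$ or $L$ unless marked.

**Step 3: the scales $r_m$.** Let $0\le\chi\le1$ be a Lipschitz function that equals $1$ on $[-\frac52,\frac52]^k$ and vanishes outside $[-3,3]^k$. Put

$$U(x)=\chi(x)\max\{-1,\min\{1,2y_1/|y|\}\},$$

extended by zero to $\mathcal M$. Since $U=\pm1$ on $S^\pm$, we have $\operatorname{Var}^{\bar\rho}(U)\ge cL$. Since $\bar\rho\le\epsilon\rho_-+2L\rho_+$,

$$\mathcal E_t^{\bar\rho}(U)\le\epsilon^2T_{--}+4L\,T_{+-}+4L^2\,T_{++},$$

where

$$T_{ab}=\frac1{2t}\iint G_t(x,x')(U(x)-U(x'))^2\rho_a(x)\rho_b(x')\,d\sigma\,d\sigma.$$

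We have $|U(x)-U(x')|\le C|x-x'|/|y|$ for $x\in\Omega$, and $|U(x)-U(x')|\le C|x-x'|$ for $x\notin\Omega$. So (5) and (7) give

$$T_{--}\le C+C\int_\Omega\frac{dx}{|y|^2A(|y|)^2}\le C.$$

The other two terms are controlled by

$$\omega(h)=h^{-2}\int_0^2A(r)\,\psi(r)\,e^{-cr^2/h^2}\,dr.$$

For $x\in S$, the function $U$ is constant on the ball of radius $c|y_1|$ about $x$. Outside that ball, $G_t(x,\cdot)$ has integral at most $Ce^{-cy_1^2/h^2}$. As $\rho_-\le1$, this gives $T_{+-}\le C\omega(h)$.

Only pairs with $y_1y_1'<0$ contribute to $T_{++}$. For these, $|x-x'|^2\ge y_1^2+y_1'^2+|z-z'|^2$ in the chart. Integrating first in $z$ and $z'$ gives $T_{++}\le C\omega(h)^2$.

Now let $h/r_m\to1$. Split the integral defining $\omega$ into the parts below, inside and above $J_m$. By (7),

$$\omega(h)\le C\ell_m^{3/4}\big(\ell_m^{-2}+\theta_m+e^{-c\ell_m^2}\big)\to0.$$

Along these scales, therefore,

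$$\limsup\ \mathcal E_t^{\bar\rho}(U)\le\frac{C_1\epsilon^2}L\operatorname{Var}^{\bar\rho}(U).\tag{8}$$

**Step 4: the scales $s_m$.** Let $h/s_m\to1$, with $m$ large. The intervals $J_i'$ with $i>m$ lie below $h$. On those with $i\le m$ we have $\psi\ge\theta_mr_m/(2\ell_m)\ge h$. Hence

$$\psi(r)\ge h\quad\text{for all }r\ge h.\tag{9}$$

Fix $u\in L^2(\mu)$. Write $E=\mathcal E_t^{\bar\rho}(u)$, and let $u_\pm$ be the $\sigma$-mean of $u$ over $S^\pm$. Corollary 4.3, applied to the Lipschitz manifolds $S^\pm$ with constant density, gives

$$\int_{S^\pm}(u-u_\pm)^2\,d\sigma\le CE.\tag{10}$$

We claim that also

$$(u_+-u_-)^2\le CE.\tag{11}$$

For integers $l$ with $1\le|l|\le2/h$, and for $(s,z)\in[-1,1]^{k-1}$, let $D_l(s,z)$ be the intersection of $S$ with the chart ball of radius $h$ about $(lh,\ s\psi(|l|h),\ z)$. By (9) and the Lipschitz bound on $\psi$, it has volume at least $ch^k$. Any given point belongs to $D_l(s,z)$ for a set of parameters $(s,z)$ of measure at most $Ch^{k-1}/\psi(|l|h)$.

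Let $v_l(s,z)$ be the mean of $u$ over $D_l(s,z)$, and let $\bar v_l$ be the mean of $v_l$ over $(s,z)$. Define a measure $\gamma$, of total mass at most $E$, by

$$d\gamma(x)=\frac{\rho_+(x)}{2t}\left[\int G_t(x,x')(u(x)-u(x'))^2\rho_+(x')\,d\sigma(x')\right]d\sigma(x).$$

Let $l'$ be the index following $l$, with $1$ following $-1$. The centers of $D_l(s,z)$ and $D_{l'}(s,z)$ are within $4h$ of each other. On both sets $\rho_+\ge A(6|l|h)\ge cA(|l|h)$, and between them $G_t\ge ch^{-k}$. Jensen's inequality gives

$$(v_l-v_{l'})^2\le Ch^{2-k}A(|l|h)^{-2}\,\gamma(D_l(s,z)).$$

Averaging over $(s,z)$, we obtain

$$(\bar v_l-\bar v_{l'})^2\le C\,R_l\,\gamma\{|y_1-lh|<h\},\qquad R_l=\frac h{\psi(|l|h)A(|l|h)^2}.$$

On $J_i'$ we have $A^2\ge c\ell_i$ by (7), and $\sum_{lh\in J_i'}1/l\le C\log\ell_i$. Therefore

$$\sum_lR_l\le C\int_0^3\frac{dr}{rA(r)^2}+C\sum_i\frac{\log\ell_i}{\theta_i\ell_i}\le C.$$

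The slabs $\{|y_1-lh|<h\}$ cover each point at most twice. Telescoping and Cauchy–Schwarz now give $(\bar v_{l_1}-\bar v_{l_2})^2\le CE$ for all indices $l_1,l_2$.

If $1+h\le lh\le2$, then $D_l(s,z)\subset S^+$, and the same averaging gives

$$(\bar v_l-u_+)^2\le\frac Ch\int_{S^+\cap\{|y_1-lh|<h\}}(u-u_+)^2\,d\sigma.$$

There are at least $c/h$ such indices. By (10), one of them satisfies $(\bar v_l-u_+)^2\le CE$. The same argument applies to $S^-$, and (11) follows.

Corollary 4.3 also applies to $\rho_\epsilon$ after normalization, so $\operatorname{Var}^{\rho_\epsilon}(u)\le C_\epsilon E$. Since $\rho_\epsilon\ge1$ on $S^+$, the $\rho_\epsilon$-mean of $u$ differs from $u_+$ by at most $C_\epsilon\sqrt E$. Together with (10) and (11), this gives

$$\operatorname{Var}^{\bar\rho}(u)\le\int(u-u_+)^2\rho_\epsilon\,d\sigma+L\int_{S^+\cup S^-}(u-u_+)^2\,d\sigma\le(C_\epsilon+C_2L)\,E.\tag{12}$$

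Choose $\epsilon$ with $RC_1(1+C_2)\epsilon^2\le1$, and then $L\ge\max(1,C_\epsilon)$. Put $\Lambda=C_1\epsilon^2/(L\|\bar\rho\|_1)$. Then (8) gives (a), and (12) gives (b). □

## 5 Spectral Convergence of Empirical Approximation

*Proof of Theorem 3.4.* Write $t=t_n$. For $x\in\mathcal M$ and $s\le1$, Hölder's inequality and (F1) give

$$\mu(B(x,s))\ge\frac{\sigma(B(x,s))^{1+1/q}}{\|1/\rho\|_q}\ge cs^{k(1+1/q)}.$$

By (B), we can choose $\delta=\delta_n\to0$ so slowly that $n\delta^2(\delta h)^{k(1+1/q)}/\log n\to\infty$. Put $t^\pm=t(1+\delta)^{\pm1}$.

Partition $\mathcal M$ into the Voronoi cells of a maximal $\delta h/2$-separated set. Each cell $Q$ has diameter at most $\delta h$ and contains a ball of $\mathcal M$ of radius $\delta h/4$. For large $n$ there are at most $n$ cells. Let $n_Q$ be the number of sample points in $Q$. Chernoff's inequality gives, for large $n$,

$$\mathbb P\{|n_Q-n\mu(Q)|>\delta n\mu(Q)\}\le2e^{-n\delta^2\mu(Q)/3}\le n^{-3}.$$

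By Borel–Cantelli, almost surely $|n_Q-n\mu(Q)|\le\delta n\mu(Q)$ for all cells and all large $n$. The rest of the proof is deterministic on this event.

Since $\mu$ has no atoms, we can split each $Q$ into $n_Q$ sets of equal $\mu$-measure. Assign one of them, $Q_j$, to each sample point $x_j\in Q$. Then $n\mu(Q_j)=1+O(\delta)$. Define

$$\mathbf I_nu=\sum_ju(x_j)1_{Q_j},\qquad\mathbf P_nf(x_j)=\frac1{\mu(Q_j)}\int_{Q_j}f\,d\mu.$$

The first two claims of (a) are immediate.

For $x\in Q_j$ and $z\in Q_l$, the distances $|x-z|$ and $|x_j-x_l|$ differ by at most $2\delta h$. The inequality $(s+2\delta h)^2\le(1+\delta)(s^2+4\delta t)$ then gives

$$(1-C\delta)\,G_{t^-}(x,z)\le G_t(x_j,x_l)\le(1+C\delta)\,G_{t^+}(x,z).\tag{13}$$

Integrate over $Q_j\times Q_l$ and sum. The left inequality proves the energy bound in (a). The right inequality, together with Jensen's inequality, proves the one in (b). The operator $\mathbf I_n\mathbf P_n$ is a contraction on $L^2(\mu)$, and $\mathbf I_n\mathbf P_nf\to f$ uniformly for continuous $f$. Density completes the proof of (b).

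For (c), the left inequality of (13) remains true with $x_j$ replaced by $x$. By (4), $\hat d\ge c\,d_{t^-}\ge ch$ on $\mathcal M$. Thus $t\lambda_{n,i}/\min\hat d\to0$. So (1) is defined for large $n$, and $e_{n,i}=(1+o(1))\hat w$ uniformly, where $u=u_{n,i}$ and

$$\hat w(x)=\frac1{n\hat d(x)}\sum_lG_t(x,x_l)\,u(x_l).$$

For $x\in Q_j$ we have

$$G_t(x,x_l)\le G_t(x_j,x_l)\exp\Big(\frac{\delta|x-x_l|}{2h}+\frac{\delta^2}4\Big).$$

If $|x-x_l|\le h\log(1/h)$, the exponential is at most $2h^{-1/2}$. Otherwise $G_t(x,x_l)\le h^2$, once $h$ is small. In both cases

$$G_t(x,x_l)\le2h^{-1/2}G_t(x_j,x_l)+h^2.$$

By Jensen's inequality,

$$\|\hat w-\mathbf I_nu\|^2\le\frac C{hn^2}\sum_{j,l}\big(h^{-1/2}G_t(x_j,x_l)+h^2\big)(u(x_j)-u(x_l))^2\le C\big(h^{1/2}E_n(u)+h|u|_n^2\big).$$

Since $E_n(u)=\lambda_{n,i}$ and $|u|_n=1$, the right side tends to zero. □

## 6 Main Theorems

We work on the event of probability one given by Theorem 3.4.

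*Proof of Theorem 2.3.* Fix $i$ and $\epsilon>0$. By the definition of $H$, there is an $i$-dimensional space $V$ of Lipschitz functions on which $\mathcal E(f)\le(\lambda_i^H+\epsilon)\|f\|^2$. For each $f\in V$, Theorems 3.1(a) and 3.4 give

$$|\mathbf P_nf|_n\to\|f\|,\qquad\limsup E_n(\mathbf P_nf)\le\mathcal E(f).$$

These relations are uniform on the unit sphere of $V$, because pointwise bounded nonnegative quadratic forms on a finite-dimensional space are equicontinuous there. The min–max principle gives $\limsup\lambda_{n,i}\le\lambda_i^H+\epsilon$. This proves the upper bound, and shows that $\lambda_{n,i}$ is bounded in $n$.

Now take any subsequence. By Theorems 3.4(a) and 3.1(b), it has a further subsequence along which, for all $j\le i$,

$$\lambda_{n,j}\to\nu_j,\qquad\mathbf I_nu_{n,j}\to g_j\ \text{ in }L^2(\mu).$$

The $g_j$ lie in $W$, and they are orthonormal by polarization. Applying the same two theorems to linear combinations gives

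$$\mathcal E\Big(\sum_{j\le i}c_jg_j\Big)\le\sum_{j\le i}c_j^2\,\nu_j.$$

Hence $\lambda_i\le\nu_i$, which proves the lower bound.

Suppose that $H=W$. Then $\lambda_j^H=\lambda_j$, so the eigenvalues converge and $\mathcal E(g_j)\le\lambda_j$. Assume inductively that $g_1,\dots,g_{j-1}$ are eigenfunctions for $\lambda_1,\dots,\lambda_{j-1}$. On their orthogonal complement, the Rayleigh quotient has minimum $\lambda_j$, attained only at eigenfunctions. So $g_j$ is an eigenfunction for $\lambda_j$.

By Theorem 3.4(c), $e_{n,j}\to g_j$. Every subsequence thus has a further subsequence along which (2) holds, and (2) follows. □

*Proof of Theorem 2.1.* Under (C), both $\rho$ and $1/\rho$ have all moments. Choose $p=q$ so large that (M) holds and $\frac{\alpha k}2(1+\frac1q)<1$. Then (B) holds. If $1/\rho$ is bounded, take $q=\infty$ and $p$ large instead. Theorem 3.2 gives $H=W$, and Theorem 2.3 applies. □

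*Proof of Theorem 2.2.* Take the density of Theorem 3.3. All its moments $K_j$ are finite, so (M) and (B) hold as above. We have

$$\lambda_{n,2}=\min_u\frac{E_n(u)}{\min_{a\in\mathbb R}|u-a|_n^2},$$

where $u$ ranges over nonconstant vectors. By Theorem 3.4(a), the denominator is $(1+o(1))\operatorname{Var}(\mathbf I_nu)$.

Since $t_n\to0$ and $t_{n+1}/t_n\to1$, there are indices $n_m\to\infty$ with $t_{n_m}/r_m^2\to1$. Test with $\mathbf P_{n_m}U$. Theorems 3.3(a) and 3.4(b) give $\liminf\lambda_{n,2}\le\Lambda$.

There are also indices $n_m'\to\infty$ with $t_{n_m'}/s_m^2\to1$. Along these, Theorems 3.3(b) and 3.4(a) give $\limsup\lambda_{n,2}\ge R\Lambda$. Finally, $\liminf\lambda_{n,2}\ge\lambda_2>0$ by Theorem 2.3. □

**A Note on Rates:** The limit $t\to0$ is taken by compactness, and we claim no rate. For smooth data the estimates cited in Section 1.1 are more precise. We also do not claim that the range of bandwidths (B) is the largest possible.

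## 7 Conclusions

The consistency of Laplacian Eigenmaps requires neither a smooth manifold nor a density that is continuous, bounded, or bounded away from zero. Carleman's condition on the density ratio suffices, and in dimension at least two it is the optimal condition on the moments of that ratio. Beyond it, the same distribution can appear as one well-connected cluster or as two nearly separate ones, alternately as the bandwidth shrinks.

Two questions remain. Our counterexample has both $\rho$ and $1/\rho$ unbounded, and we have not determined whether (C) stays optimal when one of them is assumed bounded. Also, Proposition 4.1 uses the product formula for Gaussians, so compactly supported kernels would need a different argument.
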